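# Post-selection inference with a single network whose edges are dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the mean connectivity of communities estimated from one sparse network with dependent edges. The network has $n$ nodes and expected degrees of order at most $d$. It is a union of small random subgraphs, or motifs, and every placement of every motif has its own unknown intensity. We show that the feasibility of this task is decided by whether any motif has a cut vertex. If none does, we split the network into a train network and a nearly independent test network. For $d$ up to a power of $n$, this yields confidence intervals with nominal selective coverage after any community detection algorithm, and with the optimal relative width $(nd)^{-1/2}$. If some motif has a cut vertex, then no procedure, with or without splitting, can both find communities and estimate their connectivity with relative error below order $1/d$. For bounded degrees, consistent estimation is then impossible. The positive result extends to a class of exponential random graph models and to edge weights of unknown distribution.

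## 1 Introduction

The edges of a social or biological network often form in groups. A paper with three authors creates three collaborations at once, and two people with a common friend tend to become friends. Models for such dependence include the exponential random graph model (ERGM; Frank and Strauss, 1986; Snijders et al., 2006) and superpositions of small subgraphs, or *motifs* (Karrer and Newman, 2010; Bollobás et al., 2011; Chandrasekhar and Jackson, 2016).

Suppose that an analyst estimates communities from one network, and wants a confidence interval for the mean connectivity within or between them. Ancell et al. (2025) address this problem by splitting the network into train and test networks on the same nodes, using data thinning (Neufeld et al., 2024) or data fission (Leiner et al., 2025). They assume independent edges from a known family, and leave the removal of both assumptions open. Their asymptotic results also require dense networks, and for Bernoulli edges their general guarantee concerns a surrogate for the mean connectivity.

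Other network splits also rest on independent edges (Chen and Lei, 2018; Li et al., 2020; Chen et al., 2021; Wang and Wang, 2026). Under dependence, two sides of a triangle in the train network help to predict the third, so an edgewise split leaks information. Auerbach et al. (2026) avoid splitting by covering all large groups simultaneously. They assume conditional independence and take the conditional mean as the target. Simultaneous intervals must also absorb the largest error over all partitions, and in relative terms this does not vanish when degrees are bounded. Peixoto (2022) separates communities from triadic closure within a particular Bayesian model.

This paper determines, for motif models, which kinds of dependence permit post-selection inference. A *cut vertex* of a connected graph is a vertex whose removal disconnects it. Triangles, cycles and cliques have none, whereas stars and longer paths do.

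- Without cut vertices, one split works for all intensities and all community detection algorithms (Propositions 2–4).
- A single motif with a cut vertex defeats every procedure that finds communities (Theorem 1).
- The minimax error is of order $\sqrt{nd}$ in the first case and $n$ in the second, for connectivity totals of size up to $nd$ (Theorem 2).

The gap is due to selection. For groups fixed in advance, the error is $O(\sqrt{nd})$ in both cases.

Several ingredients have precedents. Keeping related observations in one fold is common practice (e.g., Lavertu et al., 2026), and Bresler et al. (2024) study the recovery of latent cliques from their union. Our factorization condition resembles that of Møller and Waagepetersen (1998). Our coupling uses the conditional-probability comparison familiar from Poisson approximation (Serfling, 1975; Arratia et al., 1989). The lower bound is a mixture argument, in the spirit of the classical confounding of contagion with heterogeneity (Feller, 1943).

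Section 2 gives the model and the strategy, and Sections 3–5 carry out its three steps. Section 6 discusses limitations. All proofs are in the Supplement.

## 2 The general strategy

Let $A$ be a symmetric $n\times n$ adjacency matrix with zero diagonal, and let $M:=\mathrm E[A]$. Write $\langle w,A\rangle:=\sum_{i<j}w_{ij}A_{ij}$ and $\|A\|_1:=\sum_{i<j}|A_{ij}|$. We identify a graph $g$ with its edge set, so $|g|$ counts edges. Its vertex set is $V(g)$.

Fix a finite family $\mathcal H$ of connected graphs, each with at least one edge, that includes the single edge $K_2$. A *placement* of $H\in\mathcal H$ is an injective map from its $v_H$ vertices into $[n]$. In the **motif model** $\mathcal P_n(\mathcal H,d)$, each placement is drawn an independent Poisson number of times, with an arbitrary unknown mean in
$$[\,0,\ d\,n^{1-v_H}\,].$$
We set $A_{ij}=1$ if some drawn placement covers the edge $\{i,j\}$. Throughout, $d=d_n\ge1$.

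This is the Poisson form of the model of Bollobás et al. (2011), with arbitrary bounded intensities in place of kernels. Expected degrees are $O(d)$. We assume no true communities, and no smoothness or low rank.

**Algorithm 1** (Inference with dependent edges). Fix an integer $r\ge2$ and $\epsilon\in(0,1)$, and put $\tau:=1-\epsilon$.

I. Partition the edges into *cells* by grouping edges on common cycles of length at most $r$. Independently assign each cell, with its weights, to $A^{(\mathrm{tr})}$ with probability $\epsilon$, and otherwise to $A^{(\mathrm{te})}$.

II. Use $A^{(\mathrm{tr})}$ in any way to select a linear function $\theta$ of $M$.

III. Form an interval for $\theta$, treating the cells of $A^{(\mathrm{te})}$ as independent observations.

As in Ancell et al. (2025), we seek selective coverage (Fithian et al., 2014), that is, coverage conditional on $A^{(\mathrm{tr})}$. Any auxiliary randomness in Step II is included in the conditioning.

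## 3 Step I: splitting a single network

Call a cycle *short* if it has at most $r$ edges. The *cells* of a graph are the classes of the smallest equivalence relation under which edges on a common short cycle are equivalent. An edge on no short cycle is a cell by itself.

A graph with exactly one cell is an *$r$-cell*. Every clique is a $3$-cell. Every connected graph with $v\le r$ vertices and no cut vertex is an $r$-cell, because any two of its edges lie on a common cycle.

Let $\mathcal C$ be the set of $r$-cells with vertices in $[n]$. A subfamily of $\mathcal C$ is *admissible* if it is the set of cells of some graph. Equivalently, its members are edge-disjoint and every short cycle of their union lies in one member. Hence subfamilies of admissible families are admissible.

Let $G$ be the graph of nonzero entries of $A$, and let $X$ be its set of cells. We say that $A$ **factorizes** if two conditions hold.

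1. For some numbers $\zeta_c\ge0$, we have $P(X=x)\propto\prod_{c\in x}\zeta_c$ over admissible $x$.
2. Given $X$, the restrictions $A_c$ of $A$ to the cells $c\in X$ are independent, and each has an integrable law that depends only on $c$.

Neither the $\zeta_c$ nor these laws need be known. Weights within a cell may be arbitrarily dependent.

**Proposition 1.** *The following networks factorize.*

*(a) Networks with independent integrable entries satisfying $P(A_{ij}=0)>0$.*

*(b) ERGMs with $P(G=g)\propto\exp\{\sum_{h\in\mathcal C}\eta_h\mathbf 1(h\subseteq g)\}$, for arbitrary coefficients $\eta_h$.*

*(c) Motif models in which every motif is an $r$-cell.*

Let $W_c$ have the law of $A_c$ given $c\in X$, extended by zero outside $c$, and put $L_c:=\|W_c\|_1$. Define
$$\rho_c:=P(c\in X),\qquad q_c:=P\big(c\in X\text{ or }X\cup\{c\}\text{ is inadmissible}\big),$$
and, for $0<m\le\infty$,
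$$\beta_m:=\sum_{c\in\mathcal C}\rho_c\,\mathrm E\big[L_c\{q_c+\mathbf 1(L_c>m)\}\big].$$
Thus $\beta_\infty$ is the expected weight of the cells of one realization that collide with an independent realization. For finite $m$, we also count cells of weight above $m$.

The train and test networks are dependent, but only through such collisions.

**Proposition 2** (Thinning for dependent edges). *Suppose that $A$ factorizes. Then $(A^{(\mathrm{tr})},A^{(\mathrm{te})})$ can be coupled with $A^\circ=\sum_c\Pi_cW_c$, where all the variables $\Pi_c\sim\mathrm{Bernoulli}(\tau\rho_c)$ and $W_c$ are independent, so that*

*(i) $A^\circ$ is independent of $A^{(\mathrm{tr})}$,*

*(ii) $\mathrm E[A^\circ]=\tau M$, and*

*(iii) $\mathrm E\|A^{(\mathrm{te})}-A^\circ\|_1\le2\tau\beta_\infty$.*

Collisions are rare in sparse networks.

**Proposition 3.** *(a) In $\mathcal P_n(\mathcal H,d)$, suppose that every motif is an $r$-cell, and let $m:=\max_{H\in\mathcal H}|H|$. Then $\beta_m\le r(Cd)^r$, where $C$ depends only on $\mathcal H$.*

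*(b) Suppose that a binary network factorizes, and that $\sum_{c:\,i,j\in V(c)}|c|^2\zeta_c\le d/n$ for all $i\ne j$. Then $\beta_m\le rd^r+nd/m^2$ for every $m$.*

For bounded $d$ and fixed $r$, the test network is therefore a bounded number of edits, in expectation, from a network that is exactly independent of the train network.

## 4 Step II: defining the selected parameter

Let $w=w(A^{(\mathrm{tr})})$ be any array with entries in $[-1,1]$. The selected parameter is $\theta:=\langle w,M\rangle$.

For community labels $z$ with community sizes $n_k$, define the connectivity totals and means
$$S_{k\ell}(z):=\sum_{i:z_i=k}\ \sum_{j:z_j=\ell}M_{ij},\qquad B_{k\ell}(z):=\frac{S_{k\ell}(z)}{n_kn_\ell}.$$
Up to known scaling, every linear combination of the $B_{k\ell}(\hat z)$ has the form $\theta$. The target involves all $n$ nodes and the true mean $M$.

A procedure could avoid selection effects by ignoring the data when it chooses $\hat z$. To compare procedures, we must therefore ask that they find communities. For $z\in\{+1,-1\}^n$ with mean $\bar z$, define
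$$Q(z):=\frac{(z-\bar z\mathbf 1)^\top M(z-\bar z\mathbf 1)}{nd}=\frac{4n_+^2n_-^2}{n^3d}\,(B_{++}+B_{--}-2B_{+-}),$$
and let $Q^*:=\max_zQ(z)$. This is the within-minus-between contrast of Ancell et al. (2025), weighted by the balance of the partition.

A *procedure* is any possibly randomized map from $A$ to labels $\hat z\in\{\pm1\}^n$ and estimates $\hat S_{k\ell}$. It may depend on $\mathcal H$ and $d$, and need not split the data. Write
$$\mathrm{err}:=\max_{k,\ell}|\hat S_{k\ell}-S_{k\ell}(\hat z)|.$$
The minimax error $R_n(\mathcal H,d,\delta)$ is the infimum of those $t$ for which some procedure satisfies
$$P\big(Q(\hat z)\ge Q^*-\delta,\ \ \mathrm{err}\le t\big)\ge0.9\qquad\text{for all }P\in\mathcal P_n(\mathcal H,d).$$

## 5 Step III: inference for a selected parameter

### 5.1 Networks that factorize

Let $X^{(\mathrm{te})}$ be the set of test cells, and define
$$\hat\theta:=\frac1\tau\sum_{c\in X^{(\mathrm{te})}}\langle w,A_c\rangle,\qquad \hat\sigma^2:=\frac1{\tau^2}\sum_{c\in X^{(\mathrm{te})}}\langle w,A_c\rangle^2 .$$
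The interval is $\hat\theta\pm\phi_{1-\alpha/2}\hat\sigma$, where $\phi_{1-\alpha/2}$ is a quantile of the standard normal distribution function $\Phi$. With $w$ held fixed, put
$$\nu(w)^2:=\tau\sum_c\rho_c\,\mathrm E\big[\langle w,W_c\rangle^2\,\mathbf 1(L_c\le m)\big].$$

**Proposition 4.** *Suppose that $A$ factorizes. For every selection rule and all $m,\nu_0>0$,*
$$\mathrm E\left[\mathbf 1\{\nu(w)\ge\nu_0\}\,\sup_t\left|P\left(\frac{\hat\theta-\theta}{\hat\sigma}\le t\ \Big|\ A^{(\mathrm{tr})}\right)-\Phi(t)\right|\right]\le C\sqrt{\frac{m+\beta_m}{\nu_0}},$$
*where $C$ is universal. Moreover, $\mathrm E|\hat\theta-\theta|\le\tau^{-1}\{3\beta_m+\sup_w\nu(w)\}$.*

**Corollary 1.** *Fix $\epsilon$, $r$ and $\gamma>0$. In $\mathcal P_n(\mathcal H,d)$, suppose that every motif is an $r$-cell, that every placement of $K_2$ has mean at least $\gamma d/n$, and that $d^{2r-1}=o(n)$. Let any algorithm use $A^{(\mathrm{tr})}$ to choose communities of size at least $\gamma n$ and a unit vector $(u_{k\ell})_{k\le\ell}$.*

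*Then the interval for $\sum_{k\le\ell}u_{k\ell}B_{k\ell}(\hat z)$ has length $O_P\{(d/n)(nd)^{-1/2}\}$, and*
$$\mathrm E\,\big|P(\text{the interval covers}\mid A^{(\mathrm{tr})})-(1-\alpha)\big|=O\{(d^{2r-1}/n)^{1/4}\},$$
*uniformly over the intensities and the algorithm.*

**Remark 1.** The motifs need not be known. For bounded $d$, the choice $r=\lceil\log\log n\rceil$ makes $\beta_m$ polylogarithmic in $n$ for every fixed family without cut vertices. Coverage then still converges to $1-\alpha$.

**Remark 2.** Part of the result survives arbitrary dependence among triangles. Suppose that $P(G=g)\propto\Psi(\text{triangles of }g)\prod_{e\in g}\zeta_e$ for any function $\Psi\ge0$. Take $r=3$, and let only single-edge cells enter the test network. These are the local bridges of Granovetter (1973). Identity (S3) below still holds for them. Hence Propositions 2 and 4 hold with all sums restricted to single-edge cells, and with $M_{ij}$ replaced by the probability that $\{i,j\}$ is a local bridge.

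### 5.2 Networks with a cut-vertex motif

Two copies of a motif that meet at a cut vertex can exchange branches without changing the network. For example, the paths $j\text{-}i\text{-}k$ and $j'\text{-}i\text{-}k'$ have the same union as $j\text{-}i\text{-}k'$ and $j'\text{-}i\text{-}k$. This ambiguity can occur at a positive fraction of the nodes. The next result shows that every procedure that finds communities is affected by it.

**Theorem 1.** *Suppose that some $H\in\mathcal H$ has a cut vertex, and that $1\le d=o(\sqrt n)$. There is $Q_0>0$, depending only on $H$, with the following property. For all $\delta,\alpha\in(0,1)$ there is $\gamma=\gamma(H,\delta,\alpha)>0$ such that, for all large $n$ and every procedure, some $P\in\mathcal P_n(\mathcal H,d)$ has $Q^*\ge Q_0$ and*
$$P\big(Q(\hat z)\ge\delta,\ \ \mathrm{err}\le\gamma n\big)\le\alpha .$$

Under this $P$, communities exist. Yet with probability at least $1-\alpha$, the procedure either misses them or misstates their connectivity by order $n$. The same bound limits confidence intervals, since their midpoints are estimates.

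### 5.3 The optimal error

**Theorem 2.** *Fix $\mathcal H$ and $\delta>0$. There is $d_0$ such that the following holds for $d\ge d_0$ and all large $n$, with constants that do not depend on $n$ or $d$.*

*(a) If no motif has a cut vertex, let $r$ be such that every motif is an $r$-cell. If $d^{2r-1}=o(n)$, then*
$$R_n(\mathcal H,d,\delta)\asymp\sqrt{nd},$$
*and Algorithm 1 attains this rate.*

*(b) If some motif has a cut vertex, $\delta<Q_0$ and $d=o(\sqrt n)$, then*
$$R_n(\mathcal H,d,\delta)\asymp n .$$

In particular, fix a large $d$ and a small $\delta$. Then communities can be found, and their connectivity consistently estimated, **if and only if no motif has a cut vertex**.

## 6 Discussion

In a sparse network, short cycles seldom arise by accident. Dependence that travels along them is therefore visible, and can be kept within one fold. Dependence through a cut vertex can be imitated by variation among nodes, and community detection responds to that same variation.

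The results have limits. They concern sparse networks, and we do not know whether the condition $d^{2r-1}=o(n)$ is necessary. For cliques it reads $d=o(n^{1/5})$. The converse is proved for motif models, not for every ERGM with a star term. The upper bounds in Theorem 2 select communities by exhaustive maximization, although Corollary 1 applies to any algorithm. Finally, we have not studied finite-sample performance numerically.

---

# Supplement

## S1 Proofs of theoretical results

### S1.1 Machinery for short cycles

Call two distinct nodes *close* in a graph if they are joined by a path with fewer than $r$ edges. We repeatedly use one observation. If a short cycle has edges both inside and outside a subgraph $h$, then a maximal run of its edges outside $h$ is such a path, and it joins two distinct nodes of $h$.

**Lemma S1.** *For every $c\in\mathcal C$, we have $q_c\le\sum_{\{i,j\}\subseteq V(c)}P(i,j\text{ are close in }G)$.*

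*Proof.* Suppose that no two nodes of $c$ are close in $G$. Then $c$ and $G$ share no edge. By the observation, every short cycle of $G\cup c$ lies in $G$ or in $c$. So $c\notin X$, and $X\cup\{c\}$ is admissible. ∎

**Lemma S2.** *Let $\mathcal Z$ be a random collection of graphs on subsets of $[n]$. Suppose that $P(h_1,\dots,h_k\in\mathcal Z)\le\prod_t\mu_{h_t}$ for distinct $h_t$, and that $\sum_{h:\,i,j\in V(h)}\mu_h\le D/n$ for all $i\ne j$, where $D\ge1$.*

*(a) Two given nodes are close in the union of $\mathcal Z$ with probability at most $rD^{r-1}/n$.*

*(b) The expected number of $h\in\mathcal Z$ having two nodes that are close in the union of $\mathcal Z\setminus\{h\}$ is at most $rD^r$.*

*Proof.* A path from $i$ to $j$ with fewer than $r$ edges gives nodes $i=i_0,\dots,i_k=j$, with $k<r$, and members $h_t\in\mathcal Z$ with $i_{t-1},i_t\in V(h_t)$. In a shortest such chain, the nodes are distinct and the $h_t$ are distinct. The sum of $\prod_t\mu_{h_t}$ over chains of length $k$ is at most $n^{k-1}(D/n)^k$. Summing over $k<r$ proves (a).

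For (b), the chain does not use $h$. Summing over $i$, $j$ and $h$ gives at most $n^2\cdot(D/n)\cdot rD^{r-1}/n$. ∎

In a motif model, let $N_h\sim\mathrm{Poisson}(\mu_h)$ count the drawn placements with image $h$. Counting placements gives
$$\sum_{h:\,i,j\in V(h)}\mu_h\le\frac{Cd}n,\qquad\sum_h\mu_h\le Cnd.\tag{S1}$$
Let $1_h$ be the adjacency matrix of $h$, and put $\tilde A:=\sum_hN_h1_h$ and $\Lambda:=\mathrm E[\tilde A]$. Then $\tilde A\ge A$ and $M_{ij}=1-e^{-\Lambda_{ij}}$. Therefore
$$\mathrm E\|\tilde A-A\|_1=\|\Lambda-M\|_1\le Cd^2.\tag{S2}$$

### S1.2 Proof of Proposition 1

Part (a) follows by taking $\zeta_c$ to be the product, over $e\in c$, of the odds that $A_e\neq0$.

An $r$-cell $h\subseteq g$ lies within a single cell of $g$. In (b), the exponent is therefore a sum over the cells of $g$.

In (c), $P(G=g)$ is proportional to $\sum_F\prod_{h\in F}(e^{\mu_h}-1)$, where $F$ ranges over sets of motif copies with union $g$. Each copy lies in one cell of $g$. So the sum is the product, over the cells $c$ of $g$, of the corresponding sums with union $c$. ∎

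### S1.3 Proof of Proposition 2

Let $X^{(\mathrm{tr})}$ be the set of train cells. For disjoint families $x,y$ with admissible union,
$$P(X^{(\mathrm{tr})}=y,\ X^{(\mathrm{te})}=x)\propto\prod_{c\in y}\epsilon\zeta_c\prod_{c\in x}\tau\zeta_c .$$
Put $I_c:=\mathbf 1(c\in X^{(\mathrm{te})})$, and let $\mathcal F_c$ be generated by $X^{(\mathrm{tr})}$ and $(I_{c'})_{c'\ne c}$. Let $J_c$ indicate that $c\notin X^{(\mathrm{tr})}$ and $X\cup\{c\}$ is admissible. Then $J_c$ is $\mathcal F_c$-measurable. Since removing $c$ preserves admissibility,
$$P(I_c=1\mid\mathcal F_c)=p_cJ_c,\qquad p_c:=\frac{\tau\zeta_c}{1+\tau\zeta_c}.\tag{S3}$$
Taking expectations gives $\tau\rho_c=p_cP(J_c=1)$. Hence
$$\mathrm E|p_cJ_c-\tau\rho_c|=2p_cP(J_c=1)P(J_c=0)\le2\tau\rho_cq_c .$$

Order $\mathcal C$ arbitrarily. Draw $X^{(\mathrm{tr})}$ and, independently, i.i.d. uniform variables $U_c$. Generate the test cells in order by
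$$I_c=\mathbf 1\big\{U_c\le P(I_c=1\mid X^{(\mathrm{tr})},(I_{c'})_{c'<c})\big\},$$
and set $\Pi_c:=\mathbf 1\{U_c\le\tau\rho_c\}$. This gives $(X^{(\mathrm{tr})},X^{(\mathrm{te})})$ the correct law. The $\Pi_c$ are independent of one another and of $X^{(\mathrm{tr})}$. The conditioning in the display is coarser than $\mathcal F_c$, so Jensen's inequality yields
$$P(I_c\ne\Pi_c)\le2\tau\rho_cq_c.\tag{S4}$$

Finally, take two independent families $(W_c)$ and $(W'_c)$ of cell weights, independent of everything else. Set $A^{(\mathrm{tr})}=\sum_{c\in X^{(\mathrm{tr})}}W_c'$ and $A^{(\mathrm{te})}=\sum_cI_cW_c$. The joint law is correct because no cell belongs to both networks.

Claim (i) holds by construction. Claim (ii) follows from $M=\sum_c\rho_c\mathrm E[W_c]$, and (iii) follows from (S4). ∎

### S1.4 Proof of Proposition 3

Here $L_c=|c|$.

(a) By (S1), Lemma S2 applies to the collection of drawn copies, with $D=Cd$. A cell with $|c|\le m$ has at most $2m$ nodes, so Lemma S1 gives $q_c\le CrD^{r-1}/n$. Since $\sum_c\rho_c|c|=\mathrm E|G|\le Cnd$, these cells contribute at most $CrD^r$ to $\beta_m$.

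A cell with $|c|>m$ is a union of drawn copies $h$, each a proper subset of $c$. For each such $h$, some short cycle has edges both inside and outside $h$, since otherwise $c$ would not be a single cell. So two nodes of $h$ are close in the union of the other drawn copies. By Lemma S2(b), $\sum_{|c|>m}\rho_c|c|\le mrD^r$. These cells contribute at most twice this amount.

(b) Deleting given distinct cells $c_1,\dots,c_k$ from an admissible family that contains them is an injective operation. It preserves admissibility and divides the weight by $\prod_t\zeta_{c_t}$. Thus $P(c_1,\dots,c_k\in X)\le\prod_t\zeta_{c_t}$.

Lemmas S1 and S2(a), with $\mathcal Z=X$ and $D=d$, now give
$$\sum_c\rho_cq_c|c|\le\binom n2\frac dn\cdot\frac{rd^{r-1}}n\le rd^r.$$
A cell $c$ contains at least $|c|$ pairs of nodes. So $\sum_c|c|^3\zeta_c\le nd$, and $\sum_{|c|>m}\rho_c|c|\le nd/m^2$. ∎

### S1.5 Proof of Proposition 4

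Use the coupling from Section S1.3. Define
$$\xi_c:=\langle w,W_c\rangle,\qquad Y_c:=\Pi_c\xi_c\mathbf 1(L_c\le m),\qquad \Delta:=\sum_c|I_c\xi_c-Y_c|.$$
Since $|\xi_c|\le L_c$ for every $w$, (S4) gives $\mathrm E[\Delta]\le2\beta_m$.

Now condition on $A^{(\mathrm{tr})}$, writing $\mathrm E'$ and $\mathrm{Var}'$ for conditional moments and $\nu:=\nu(w)$. The $Y_c$ are conditionally independent, with $|Y_c|\le m$ and $\sum_c\mathrm E'Y_c^2=\nu^2$. Also $|\tau\theta-\sum_c\mathrm E'Y_c|\le\beta_m$. By the triangle inequality in $\ell_1$ and in $\ell_2$,
$$\Big|\tau(\hat\theta-\theta)-\sum_c(Y_c-\mathrm E'Y_c)\Big|\le\Delta+\beta_m,\qquad\Big|\tau\hat\sigma-\Big(\sum_cY_c^2\Big)^{1/2}\Big|\le\Delta.\tag{S5}$$
The first inequality proves the bound on $\mathrm E|\hat\theta-\theta|$.

Put $\eta:=\{(m+\beta_m)/\nu_0\}^{1/2}$. We may assume that $\eta$ is below a small universal constant, and we work on $\{\nu\ge\nu_0\}$. Let $\omega^2:=\sum_c\mathrm{Var}'(Y_c)$. Since $\rho_c\le q_c$,
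$$0\le\nu^2-\omega^2=\sum_c(\mathrm E'Y_c)^2\le m\sum_c\rho_c^2\,\mathrm E[L_c]\le m\beta_m\le\eta^4\nu^2 .$$
By the Berry–Esseen theorem, $Z:=\omega^{-1}\sum_c(Y_c-\mathrm E'Y_c)$ is conditionally within $Cm/\omega\le C\eta^2$ of $\Phi$ in Kolmogorov distance.

Next, $\mathrm{Var}'(\sum_cY_c^2)\le m^2\nu^2$. So $|\sum_cY_c^2/\nu^2-1|\le\eta$, except with conditional probability $\eta^2$. Markov's inequality gives $P(\Delta>\eta\nu_0)\le2\eta$.

Outside these two exceptional events, (S5) shows that
$$\frac{\hat\theta-\theta}{\hat\sigma}=\frac{Z+a}{1+b},\qquad|a|,|b|\le C\eta .$$
The result follows because $\sup_t|\Phi(t\pm C\eta(1+|t|))-\Phi(t)|\le C'\eta$. ∎

### S1.6 Proof of Corollary 1

An edge $e$ is a cell whenever it is drawn as a copy of $K_2$ and its endpoints are not close in the union of the other copies. By independence and Lemma S2(a), $\rho_e\ge\gamma d/(2n)$ for large $n$.

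Rescale the array $w$ representing the target so that $\max|w_{ij}|=1$. The scaling factor is of order $n^2$. Since $w$ is constant on each pair of communities, $\sum_{i<j}w_{ij}^2$ is of order $n^2$. Thus $\nu(w)^2\gtrsim nd$. Also $\nu(w)^2\le m\,\mathrm E|G|\le Cnd$.

Propositions 3(a) and 4 give the coverage bound. By (S5), $\hat\sigma=O_P(\sqrt{nd})$, and undoing the scaling gives the length. ∎

### S1.7 Proof of Theorem 1

We construct several priors on $\mathcal P_n(\mathcal H,d)$ under which the data have exactly the same law. We then show that they disagree about the connectivity of every partition with a positive contrast. All $O_P$ and $o_P$ terms below are uniform over procedures.

**Step 1: a submodel.** Write $H=H_1\cup H_2$, where the *branches* $H_1,H_2$ are connected, each has an edge, and they share only the cut vertex $o$. Let $a_j\ge1$ be the degree of $o$ in $H_j$, and let $e_j$ count the other edges of $H_j$. Put
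$$a:=a_1+a_2,\qquad\kappa:=16^{1-v_H},\qquad\lambda:=\kappa d.$$
Note that $8|H|\kappa\le1$.

Assume that $8$ divides $n$. Otherwise, give the at most seven extra nodes only single edges of intensity $d/n$. This changes the quadratic forms below by $O(d)$.

Divide the nodes into a set $U$ of $n/2$ *hubs* and two *pools* $V_+,V_-$ of size $n/4$. For each hub we divide each pool into halves, as follows. Let $R_0$ be an $(n/2)\times(n/8)$ submatrix of a Sylvester–Hadamard matrix of order at most $n$, so that $\|R_0\|_{\rm op}\le\sqrt n$. Index the rows of $(R_0,-R_0)$ by $U$ and its columns by $V_s$. The positive and negative entries of row $i$ define halves $V^1_{is}$ and $V^2_{is}$ of $V_s$.

For $x\in[-2,2]^n$, let $\bar x_s$ and $\bar x^j_{is}$ be the averages of $x$ over $V_s$ and $V_{is}^j$. The difference $\bar x^j_{is}-\bar x_s$ is $\pm4/n$ times the $i$th entry of $(R_0,-R_0)x_{V_s}$. By Cauchy–Schwarz,
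$$\sum_{i\in U}|\bar x^j_{is}-\bar x_s|\le4\sqrt n.\tag{S6}$$

Give hub $i$ a parameter $b_i=(b_{i0},b_{i1},b_{i2},b_{i3})\in[-\tfrac14,\tfrac14]^4$. For each pair of signs $(s,s')$, draw a Poisson number of copies of $H$, with mean
$$\tfrac\lambda4\,(1+b_{i0}+sb_{i1}+s'b_{i2}+ss'b_{i3}).$$
In each copy, map $o$ to $i$. Independently map $H_1-o$ into $V^1_{is}$ and $H_2-o$ into $V^2_{is'}$ by uniform injections. These two sets are disjoint. For large $n$, each placement has mean at most $\lambda(n/16)^{1-v_H}=dn^{1-v_H}$, as required.

Finally, add independent single edges with intensity $d/n-\Lambda^0_{il}\in[0,d/n]$. Here $\Lambda^0_{il}$ equals $2\lambda a/n$ between a hub and a pool node, $8\lambda(e_1+e_2)/n$ within a pool, and zero otherwise.

**Step 2: the mean matrix.** The expected number of $H_j$-branches from hub $i$ into $V_s$ is $\frac\lambda2(1+b_{i0}+sb_{ij})$. By (S6), the copies of $H$ contribute
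$$\lambda\sum_{i\in U}\sum_{j=1}^2\sum_{s=\pm}(1+b_{i0}+sb_{ij})(a_jx_i\bar x_s+e_j\bar x_s^2)+O(d\sqrt n)$$
to $x^\top\Lambda x$. The terms free of $b$ sum to $x^\top\Lambda^0x$.

Put $y:=a_1b_1+a_2b_2$, and write $y_i$ for its value at hub $i$. Adding the single edges and using (S2), we obtain
$$x^\top Mx=\frac dn(\mathbf 1^\top x)^2+\lambda(\bar x_+-\bar x_-)\sum_{i\in U}x_iy_i+\lambda a(\bar x_++\bar x_-)\sum_{i\in U}x_ib_{i0}+\mathrm{rem}.\tag{S7}$$
Uniformly in $x\in[-2,2]^n$, the remainder satisfies
$$|\mathrm{rem}|\le Cd\Big(\sqrt n+\sum_{j=0}^2\Big|\sum_{i\in U}b_{ij}\Big|\Big).$$

**Step 3: indistinguishable priors.** For one hub, let $N$ be the vector of four counts of $H_1$-branches and $H_2$-branches in $V_+$ and $V_-$. Its mass function $p_b(N)$ has generating function
$$f=\exp\Big\{\sum_{s,s'}\tfrac\lambda4(1+b_0+sb_1+s'b_2+ss'b_3)(u_su'_{s'}-1)\Big\}.$$
Write $\partial_j:=\partial/\partial b_j$. Direct differentiation shows that
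$$(\lambda+\partial_0)\partial_3f=\tfrac{\lambda^2}{16}(u_+^2-u_-^2)(u_+'^2-u_-'^2)f=\partial_1\partial_2f .$$
This is the analytic form of the exchange of branches. Comparing coefficients gives, for every $N$,
$$\mathcal L\,p_b(N)=0,\qquad\text{where }\ \mathcal L:=\partial_3+\lambda^{-1}(\partial_0\partial_3-\partial_1\partial_2).$$

Use the coordinates $(b_0,y,y',b_3)$, with $y':=a_1b_1-a_2b_2$. The product rule gives
$$\mathcal L(y\,p_b)=-\lambda^{-1}(a_1\partial_2+a_2\partial_1)p_b=-\frac{2a_1a_2}\lambda\,\partial_yp_b.\tag{S8}$$

Set $\eta:=\min(\delta/8,\kappa/64)$. Let $\pi$ be the uniform density on the box where $|b_0|\le\eta$ and $|y|,|y'|,|b_3|\le\frac14$. On this box, $b\in[-\frac14,\frac14]^4$.

Choose a smooth function $\chi$ with values in $[0,1]$. We require that it be even in $y$, compactly supported in the interior of the box, and satisfy $\int(1-\chi)\pi\le\eta$. Define $\varphi$ by integrating
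$$2a_1a_2\,\partial_y\varphi=y\chi\pi$$
in $y$ from $-\infty$. Since $y\chi$ is odd in $y$, the function $\varphi$ is also smooth and compactly supported in the interior of the box.

Let $\mathcal L^*$ be the formal adjoint of $\mathcal L$, and put $\pi_t:=\pi+t\,\mathcal L^*\varphi$. Since $\lambda\ge\kappa$, there is $t_0\in(0,\eta]$, independent of $n$ and $d$, such that $\pi_t\ge\pi/2$ for $0\le t\le t_0$. Integration by parts gives three facts.

1. Since $\mathcal L$ annihilates $1,b_0,b_1,b_2$, each $\pi_t$ is a probability density under which $b_0,b_1,b_2$ have mean zero.
2. Since $\mathcal Lp_b=0$, the marginal law of $N$ does not depend on $t$.
3. By (S8), $\int yp_b\,\mathcal L^*\varphi=\lambda^{-1}\int y\chi p_b\,\pi$. Hence the posterior means satisfy
$$\mathrm E_t[y\mid N]=\mathrm E_0[y\mid N]+\frac t\lambda\,\mathrm E_0[y\chi\mid N].\tag{S9}$$

Draw the $b_i$ independently from $\pi_t$. Let $\mathcal D$ consist of the single edges, the procedure's random seed, and each hub's multisets of embedded $H_1$-branches and $H_2$-branches. It does not record how the branches were paired. The network, and hence $(\hat z,\hat S)$, is a function of $\mathcal D$.

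Given the counts $N_i$, the branches are independent uniform embeddings, whatever the $b_i$. Therefore the law of $\mathcal D$ does not depend on $t$. Given $\mathcal D$, the $b_i$ are independent, with posterior densities proportional to $p_b(N_i)\pi_t(b)$.

**Step 4: two quadratic forms.** By the first fact, the remainder in (S7) is $O_P(d\sqrt n)=o_P(n)$, and $\sum_iy_i=O_P(\sqrt n)$. For $z\in\{\pm1\}^n$, define
$$T(z):=(\bar z_+-\bar z_-)\sum_{i\in U}z_iy_i .$$
Apply (S7) with $x=z-\bar z\mathbf 1$. Since $|b_{i0}|\le\eta$ and $4a\kappa\le1$,
$$\max_z|Q(z)-\kappa T(z)/n|\le\eta+o_P(1).\tag{S10}$$

Take $z=s$ on $V_s$ and $z_i=\mathrm{sign}(y_i)$ on $U$. Then $T(z)/n=\mathrm E_t|y|+o_P(1)$, and $\mathrm E_t|y|\ge\frac12\mathrm E_0|y|=\frac1{16}$. So $Q^*\ge Q_0:=\kappa/32$ with probability tending to one.

Next apply (S7) with $x=z-\frac12(\bar z_++\bar z_-)\mathbf 1$, for which $\bar x_++\bar x_-=0$. Uniformly in $z$,
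$$F(z):=x^\top Mx-\tfrac dn(\mathbf 1^\top x)^2=\lambda T(z)+o_P(n).\tag{S11}$$
Given $z$, the quantity $F(z)$ is a known affine function of the four totals $S_{k\ell}(z)$, whose coefficients have absolute values summing to $4$. Substituting $\hat S$ gives an estimate $\hat F$, a function of $\mathcal D$, with $|\hat F-F(\hat z)|\le4\,\mathrm{err}$.

**Step 5: conclusion.** Let $\hat\Gamma\in[-2,2]$ be the value of $\bar z_+-\bar z_-$ at $z=\hat z$. Define
$$T_0:=\hat\Gamma\sum_{i\in U}\hat z_i\,\mathrm E_0[y\mid N_i],\qquad T_1:=\hat\Gamma\sum_{i\in U}\hat z_i\,\mathrm E_0[y\chi\mid N_i].$$
These are functions of $\mathcal D$ that do not involve $t$, and $|T_1|\le n/4$. Moreover, $|T_0-T_1|\le2\sum_i\mathrm E_0[\,|y|(1-\chi)\mid N_i]$. This bound is a sum of bounded independent terms with total mean at most $\eta n/4$. So $|T_0-T_1|\le\eta n$ with probability tending to one.

Conditionally on $\mathcal D$, the labels $\hat z$ are fixed and the $y_i$ are independent and bounded. By (S9) and Chebyshev's inequality, under $\pi_t$,
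$$T(\hat z)=T_0+\frac t\lambda T_1+O_P(\sqrt n).$$
Substitute this into (S11) and (S10), using $t\le\eta$ and $d\ge1$. We obtain
$$F(\hat z)=\lambda T_0+tT_1+o_P(n),\qquad Q(\hat z)\le\kappa T_1/n+3\eta+o_P(1).$$
Thus, apart from an event of probability $o(1)$, the event $\{Q(\hat z)\ge\delta,\ \mathrm{err}\le\gamma n\}$ implies
$$E_t:=\big\{T_1\ge\delta n/2,\ \ |\hat F-\lambda T_0-tT_1|\le5\gamma n\big\}.$$

Choose an integer $J>2/\alpha$, and set $\gamma:=t_0\delta/(40J)$. The events $E_t$ for $t\in\{t_0/J,2t_0/J,\dots,t_0\}$ are disjoint. They depend only on $\mathcal D$, whose law is the same for all $t$. So one of them has probability at most $1/J$.

Under the corresponding prior, the procedure succeeds with probability at most $1/J+o(1)$, while $Q^*\ge Q_0$ with probability tending to one. Hence, for large $n$, some value of $(b_i)_{i\in U}$ has $Q^*\ge Q_0$ and success probability at most $\alpha$. ∎

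### S1.8 Proof of Theorem 2

Write $x=z-\bar z\mathbf 1$ and $m=\max_H|H|$. All probability statements are uniform over the model.

For each $z$, the form $x^\top(\tilde A-\Lambda)x$ is a linear combination of independent centered Poisson variables. Its coefficients are at most $8m$ in absolute value, and its variance is at most $Cnd$. Apply Bernstein's inequality, a union bound over the $2^n$ labelings, and (S2). With probability tending to one,
$$\max_z|x^\top(A-M)x|\le Cn\sqrt d,\qquad|G|\le Cnd,\tag{S12}$$
where the second bound follows from $|G|\le m\sum_hN_h$ and (S1).

**Upper bound in (a).** Use Algorithm 1 with $\epsilon=1/2$, and let $\hat z$ maximize $x^\top A^{(\mathrm{tr})}x$. Proposition 3(a) and $d^{2r}=o(nd)$ imply that, with probability tending to one,
$$\sum_{c\in X}|c|^2\le m|G|+\Big(\sum_{c\in X:\,|c|>m}|c|\Big)^2\le Cnd .$$
Given $A$, the form $x^\top(2A^{(\mathrm{tr})}-A)x$ is a sum of the terms $x^\top1_cx$ with independent random signs. By Hoeffding's inequality and a union bound, its absolute value is at most $Cn\sqrt d$ for all $z$, with probability tending to one.

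Together with (S12), this gives $Q(\hat z)\ge Q^*-C/\sqrt d$, which is at least $Q^*-\delta$ for large $d_0$. Estimate each total by twice the corresponding test total. Proposition 4 gives $\mathrm E[\mathrm{err}]\le C(d^r+\sqrt{nd})$, and Markov's inequality gives $R_n\le C\sqrt{nd}$.

**Lower bound in (a).** Use only single edges, with a common intensity per pair of either $d/n$ or $(1+\gamma/\sqrt{nd})\,d/n$. The Kullback–Leibler divergence between the two laws is at most $C\gamma^2$.

For every $\hat z$, the totals sum to $\mathbf 1^\top M\mathbf 1$. This sum differs between the two laws by order $\gamma\sqrt{nd}$. For a small constant $\gamma$, Le Cam's two-point argument gives $R_n\gtrsim\sqrt{nd}$.

**Upper bound in (b).** Let $\Omega$ contain each pair of nodes independently with probability $\epsilon=d_0/d$. Let $A_\Omega$ be the restriction of $A$ to $\Omega$, and let $\hat z$ maximize $x^\top A_\Omega x$.

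Given $A$ satisfying (S12), the form $x^\top(A_\Omega-\epsilon A)x$ is a sum of bounded independent terms with variance at most $Cnd_0$. By Bernstein's inequality and a union bound, its absolute value is at most $Cn\sqrt{d_0}$ for all $z$, with probability tending to one. Hence $Q(\hat z)\ge Q^*-C/\sqrt{d_0}\ge Q^*-\delta$ for large $d_0$.

Estimate each total by the corresponding total of $A$. Write $\tilde A=\tilde A^{\rm in}+\tilde A^{\rm out}$, where $\tilde A^{\rm in}$ collects the copies with an edge in $\Omega$. By (S1),
$$\mathrm E\|\tilde A^{\rm in}\|_1\le m^2\epsilon\sum_h\mu_h\le Cnd_0.$$
The labels $\hat z$ depend only on $(\Omega,\tilde A^{\rm in})$. Given these, $\tilde A^{\rm out}$ is a Poisson superposition with mean $\mathrm E[\tilde A^{\rm out}\mid\Omega]$, and each of its totals has variance at most $Cnd$. Using (S2),
$$\mathrm E[\mathrm{err}]\le C(d^2+nd_0+\sqrt{nd})\le C'n .$$
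Markov's inequality gives $R_n\lesssim n$.

**Lower bound in (b).** If $Q^*\ge Q_0$, then $Q(\hat z)\ge Q^*-\delta$ implies $Q(\hat z)\ge Q_0-\delta>0$. Apply Theorem 1 with this threshold and $\alpha=1/2$. ∎
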